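# A SHORT CONVERGENCE PROOF FOR THE MULTI-STEP INERTIAL PROXIMAL POINT ALGORITHM UNDER A CORRECTED CONDITION ON THE INERTIAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Hilbert space; Monotone operator; Proximal point; Multi-step inertia; Counterexample

**ABSTRACT**

A theorem of Phan states that a multi-step inertial proximal point algorithm converges weakly to a split common solution of inverse strongly monotone operator equations. It assumes a summability condition and a bound on the absolute values of the inertial parameters. We give a short, self-contained proof under these same hypotheses when each parameter sequence keeps one sign, positive or negative. The proof also covers changes of sign, provided that the largest positive and negative parts of the parameter sequences add up to less than one. Some such restriction is necessary: a counterexample in $\mathbb R^4$ with sign-changing parameters shows that the theorem is false as printed. When the number of inertial terms is arbitrary, the constant one in the corrected condition cannot be increased.

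## 1. Introduction

We consider the *split common solution problem with multiple output sets for monotone operator equations* (SCSP-MOS). Its data are real Hilbert spaces $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$, bounded linear operators $M_i:\mathcal X\to\mathcal Y_i$, points $h\in\mathcal X$ and $h_i\in\mathcal Y_i$, and operators $F:\mathcal X\to\mathcal X$ and $F_i:\mathcal Y_i\to\mathcal Y_i$ that are inverse strongly monotone with constants $\gamma$ and $\gamma_i$. One seeks a point of

$$\mathcal S=\{x\in\mathcal X: F(x)=h,\ F_i(M_ix)=h_i \text{ for } i=1,\dots,N\},$$

which is assumed to be nonempty. Split feasibility, fixed point and null point problems with multiple output sets are special cases [1].

Alvarez and Attouch [2] analysed the proximal point algorithm with one nonnegative inertial parameter, by summing the positive parts of the increments of the squared distance to a solution. Schemes with several inertial terms are studied in [3]–[5]. Combettes and Glaudin [6] treat general affine combinations of past iterates. In their framework, convergence of the resulting scalar recursion is a hypothesis, which they verify for one nonnegative inertial term.

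Reich et al. [7] applied one-step inertia to the SCSP-MOS. Phan [1] extended their method to $m$ inertial terms with parameters $\alpha_{j,n}\in(-1,1)$ (Algorithm 3.2 below). Theorem 3.3 of [1] asserts that the iterates $x_n$ converge weakly to a point of $\mathcal S$ whenever

**(C1)** $\displaystyle\sum_{j=1}^m\overline\alpha_j<1$, where $\overline\alpha_j=\sup_n|\alpha_{j,n}|$;

**(C2)** $\displaystyle\sum_{n=1}^\infty\max_j|\alpha_{j,n}|\sum_{j=1}^m\|x_{n+1-j}-x_{n-j}\|^2<\infty$.

This statement cannot be proved as printed, because **it is false** (Example 3.7). The step after inequality (11) in [1] uses $\alpha a\le|\alpha|\max\{a,0\}$, which fails when $\alpha$ and $a$ are both negative. That argument therefore applies only to nonnegative parameters.

In this paper we give a short proof with (C1) replaced by a condition (C1′). The two conditions are identical whenever each sequence $\{\alpha_{j,n}\}_n$ keeps one sign. The proof follows the outline of [2] and ends with Opial's argument [8], but needs only two computations. First, the error caused by inertia does not depend on the reference point, so it can be evaluated at $x_n$. This is a form of the affine identity used in [6, (3.15)], and it replaces the expansions (3), (4), (9) and (10) of [1]. Second, a single summation bounds the total variation of the squared distance to a solution. This replaces both the summability lemma that [1] takes from [5] and the auxiliary monotone sequence of [1], and it handles negative parameters.

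## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For real $t$, put $[t]_+=\max\{t,0\}$ and $[t]_-=\max\{-t,0\}$.

**Definition 2.1.** Let $D\subset\mathcal X$ and $\gamma>0$. A map $F:D\to\mathcal X$ is *$\gamma$-inverse strongly monotone* if

$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2\quad\text{for all }x,y\in D.$$

Such a map is monotone and $1/\gamma$-Lipschitz. The next lemma is needed only for the counterexample.

**Lemma 2.2.** *A $\gamma$-inverse strongly monotone map from a nonempty subset of $\mathbb R^d$ into $\mathbb R^d$ has a $\gamma$-inverse strongly monotone extension to $\mathbb R^d$.*

*Proof.* Definition 2.1 says exactly that $I-2\gamma F$ is nonexpansive. Kirszbraun's theorem [9] states that every nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$. If $U$ is such an extension of $I-2\gamma F$, take $(I-U)/(2\gamma)$. □

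## 3. Main results

Throughout, $G(x)=F(x)+\sum_{i=1}^NM_i^*F_i(M_ix)$.

**Remark 3.1.** The operator $G$ is monotone, and $I+G$ has a Lipschitz constant $\Lambda\ge1$. For each $w\in\mathcal X$, the map $x\mapsto x-\Lambda^{-2}(x+G(x)-w)$ is therefore a contraction, with constant $\sqrt{1-\Lambda^{-2}}$. Hence $I+G$ is bijective, and the following algorithm is well defined.

**Algorithm 3.2** ([1]). Given $x_{-m},\dots,x_0\in\mathcal X$ and parameters $\alpha_{j,n}\in(-1,1)$, compute for $n=0,1,\dots$

$$y_n=x_n+\sum_{j=1}^m\alpha_{j,n}(x_{n+1-j}-x_{n-j}),\tag{1}$$

$$x_{n+1}=(I+G)^{-1}\Big(y_n+h+\sum_{i=1}^NM_i^*h_i\Big).\tag{2}$$

**Theorem 3.3.** *Put $u_j=\sup_n[\alpha_{j,n}]_+$ and $l_j=\sup_n[\alpha_{j,n}]_-$. Assume (C2) and*

**(C1′)** $\displaystyle\theta:=\sum_{j=1}^m(u_j+l_j)<1.$

*Then the iterates of Algorithm 3.2 converge weakly to a point of $\mathcal S$.*

*Proof.* Fix $s\in\mathcal S$ and put

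$$\varphi_n=\|x_n-s\|^2,\qquad a_n=\varphi_n-\varphi_{n-1},$$

$$R_n=\gamma\|F(x_n)-h\|^2+\sum_{i=1}^N\gamma_i\|F_i(M_ix_n)-h_i\|^2.$$

By (2), $y_n-x_{n+1}=G(x_{n+1})-G(s)$, so $\langle y_n-x_{n+1},x_{n+1}-s\rangle\ge R_{n+1}$. Hence $\varphi_{n+1}+2R_{n+1}\le\|y_n-s\|^2$, that is,

$$a_{n+1}+2R_{n+1}\le\sum_{j=1}^m\alpha_{j,n}a_{n+1-j}+b_n,\tag{3}$$

where $b_n:=\|y_n-s\|^2-\varphi_n-\sum_j\alpha_{j,n}a_{n+1-j}$.

As a function of $s\in\mathcal X$, the expression $b_n$ is constant: the terms $\|s\|^2$ cancel, and the terms linear in $s$ cancel by (1). We evaluate it at $s=x_n$. With $\mu_n=\max_j|\alpha_{j,n}|<1$ and $D_n=\sum_j\|x_{n+1-j}-x_{n-j}\|$, we have $\|y_n-x_n\|\le\mu_nD_n$ and $\|x_{n-j}-x_n\|\le D_n$ for $0\le j\le m$. Thus $|b_n|\le(m+1)\mu_nD_n^2$. By Cauchy–Schwarz and (C2), $B:=\sum_{n\ge0}|b_n|<\infty$.

Let $P_k=\sum_{n=1-m}^k[a_n]_+$ and $Q_k=\sum_{n=1-m}^k[a_n]_-$. Since $P_k-Q_k=\varphi_k-\varphi_{-m}$, we have $Q_k\le P_k+\varphi_{-m}$. By (3),

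$$[a_{n+1}]_+\le\sum_{j=1}^m\big(u_j[a_{n+1-j}]_++l_j[a_{n+1-j}]_-\big)+|b_n|.\tag{4}$$

Summing over $0\le n<k$ gives

$$P_k-P_0\le\sum_{j=1}^m(u_jP_k+l_jQ_k)+B\le\theta P_k+\varphi_{-m}+B.$$

As $\theta<1$, both $P_k$ and $Q_k$ are bounded, so $\sum_n|a_n|<\infty$. Therefore $\|x_n-s\|$ converges for every $s\in\mathcal S$, and $R_n\to0$ by (3).

The bounded sequence $\{x_n\}$ has a weak cluster point. If $x_{n_k}\rightharpoonup z$, then, because $F(x_{n_k})\to h$,

$$\gamma\|F(x_{n_k})-F(z)\|^2\le\langle F(x_{n_k})-F(z),x_{n_k}-z\rangle\to0,$$

so $F(z)=h$. The same argument with $M_ix_{n_k}\rightharpoonup M_iz$ gives $F_i(M_iz)=h_i$. Hence $z\in\mathcal S$. If $z'$ is also a weak cluster point, the convergent sequence $\|x_n-z\|^2-\|x_n-z'\|^2$ tends to $-\|z-z'\|^2$ along one subsequence and to $\|z-z'\|^2$ along another. So $z=z'$, and $x_n\rightharpoonup z$. □

**Remark 3.4.** If the sequence $\{\alpha_{j,n}\}_n$ keeps one sign, then $u_j+l_j=\overline\alpha_j$. When this holds for every $j$, condition (C1′) is exactly (C1). The sign may depend on $j$, as in the choice $(0.1,-0.005)$ tested in [1]. Since finitely many iterations can be discarded, it is enough that each sign is eventually constant.

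**Remark 3.5.** Under (C1) and (C2), the conclusion also holds at the endpoint $\theta=1$. Indeed, put

$$H_n=\sum_{j=1}^m\Big(l_j\varphi_{n-j}+(u_j+l_j)\sum_{k=n+1-j}^n[a_k]_+\Big)\ge0.$$

Then (4) reads $H_{n+1}\le H_n+|b_n|$, so $H_n$ converges. By (C1), some $l_j$ is positive, so $\varphi_n$ is bounded. Since

$$\|x_{n+1}-s\|\le\|y_n-s\|\le\|x_n-s\|+\mu_nD_n$$

and $\mu_nD_n\to0$, we get $[a_n]_+\to0$. Thus $\sum_jl_j\varphi_{n-j}$ converges. Its increments $\sum_jl_ja_{n-j}$ tend to zero, which forces $[a_n]_-\to0$ as well. Hence $a_n\to0$, $\varphi_n$ converges, and $R_n\to0$ by (3). The last paragraph of the proof now applies.

In particular, (C2) and $\sum_j\overline\alpha_j\le1/2$ suffice for arbitrary signs.

**Remark 3.6.** The counterexample below has two complex coordinates. The second drifts forever around the unit circle, while changes of sign in the inertia offset the inward push of the operator. The first is a decaying rotation, which supplies enough monotonicity for both. We use three familiar devices: rotations as test cases for inertial methods (see [10]), prescribing the iterates and then extending the operator (see [11]), and a slow spiral towards a circle (see [12] for a recent use with a different algorithm).

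**Example 3.7.** *There is an instance of the SCSP-MOS in $\mathbb R^4$, with $\mathcal S\ne\emptyset$, and a run of Algorithm 3.2 that satisfies (C1) and (C2) but does not converge.*

Choose an integer $r\ge2$, put $p=2r+1$ and $m=r+p$, and choose $q,\varepsilon$ with

$$q(1-2^{1-p})>\frac12,\qquad \varepsilon>\sin\frac{\pi}{2p},\qquad q+\varepsilon<1.\tag{5}$$

For instance, take $r=2$, $q=3/5$ and $\varepsilon=1/3$, so that $m=7$. We identify $\mathbb R^4$ with $\mathbb C^2$, using $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$ on $\mathbb C$.

**Step 1: the parameters.** Since $r$ and $p$ are coprime, the rules

$$v_0=-(1-2^{1-p}),\qquad v_{kr}=2^{-k}\quad(1\le k\le p-1)$$

define a $p$-periodic sequence. Its sum over a period is zero, so $v_n=\eta_n-\eta_{n-1}$ for a real $p$-periodic sequence $\eta$. Moreover,

$$c_n:=q|v_{n-r}|-v_n>0\quad\text{for all }n.$$

This is clear for $n\equiv0\pmod p$, is the first inequality of (5) for $n\equiv r$, and follows from $q>1/2$ otherwise. Set

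$$\alpha_{r,n-1}=\tfrac12(q\operatorname{sgn}v_{n-r}+\varepsilon),\qquad\alpha_{r+p,n-1}=\tfrac12(q\operatorname{sgn}v_{n-r}-\varepsilon),$$

and let all other parameters vanish. Then $\sum_j\overline\alpha_j=q+\varepsilon<1$, so (C1) holds, whereas $\theta=2q>1$.

For a sequence $z$, write

$$(Lz)_n=z_{n-1}-z_n+\sum_{j=1}^m\alpha_{j,n-1}(z_{n-j}-z_{n-1-j}).$$

Take $N=1$, $\mathcal Y_1=\mathcal X$, $M_1=I$, $F_1=0$ and $h=h_1=0$. Algorithm 3.2 then says precisely that $F(x_n)=(Lx)_n$.

Let $\zeta=e^{\mathrm i\pi/p}$. Using $v_{n-p}=v_n$ and $\zeta^{-p}=-1$, we find

$$L(1)=0,\qquad(L\eta)_n=c_n,\qquad L(\zeta^n)=\lambda\zeta^n,\tag{6}$$

where $\lambda=(1-\zeta^{-1})(\varepsilon\zeta^{-r}-1)$. Since $p=2r+1$,

$$\operatorname{Re}\lambda=2\sin\frac{\pi}{2p}\Big(\varepsilon-\sin\frac{\pi}{2p}\Big)>0.$$

**Step 2: the iterates.** For $n\ge1$, put $e_n=n^{\mathrm i}=\exp(\mathrm i\log n)$ and

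$$\xi_n=n^{-2/3}\zeta^n,\qquad w_n=(1+n^{-2/3}\eta_n)e_n,\qquad x_n=(K\xi_n,w_n),$$

where $K>0$ will be chosen below.

Write $f_n=O_*(n^{-b})$ if $f_n=O(n^{-b})$ and $f_{n+2p}-f_n=O(n^{-b-1})$. If $z$ is $2p$-periodic and $\sigma\in\mathbb C$, then $n^\sigma z_n=O_*(n^{\operatorname{Re}\sigma})$ and

$$L(n^\sigma z_n)=n^\sigma(Lz)_n+O_*(n^{\operatorname{Re}\sigma-1}).$$

Indeed, the remainder is a combination, with $2p$-periodic coefficients, of the functions $(n-j)^\sigma-n^\sigma$ for $1\le j\le m+1$. Each of these is $O(n^{\operatorname{Re}\sigma-1})$ and has derivative $O(n^{\operatorname{Re}\sigma-2})$. So (6) gives

$$(L\xi)_n=\lambda\xi_n+O_*(n^{-5/3}),\qquad(Lw)_n=n^{-2/3}c_ne_n+O_*(n^{-1}).\tag{7}$$

**Step 3: inverse strong monotonicity along the iterates.** For $m+1<n<k$, write $\Delta f=f_n-f_k$ and $\delta=|\Delta\xi|$. Below, $C$ denotes constants independent of $n$, $k$ and $K$. We claim that, for $b\ge2/3$,

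$$f_n=O_*(n^{-b})\quad\Longrightarrow\quad|\Delta f|\le Cn^{2/3-b}\delta.\tag{8}$$

If $k\not\equiv n\pmod{2p}$, the angle between $\xi_n$ and $\xi_k$ is at least $\pi/p$. Then $\delta\ge n^{-2/3}\sin(\pi/p)$, while $|\Delta f|\le Cn^{-b}$. If $k\equiv n\pmod{2p}$, then $\delta=n^{-2/3}-k^{-2/3}$, and we sum

$$|f_{t+2p}-f_t|\le Ct^{-b-1}\le Cn^{2/3-b}\big(t^{-2/3}-(t+2p)^{-2/3}\big)$$

over $t=n,n+2p,\dots,k-2p$. This proves (8).

By (7) and (8), each of $|\Delta L\xi|$, $|\Delta Lw|$ and $|\Delta(w-e)|$ is at most $C\delta$, and

$$\langle\Delta\xi,\Delta L\xi\rangle\ge(\operatorname{Re}\lambda-C/n)\,\delta^2.\tag{9}$$

Put $d=|\Delta e|$ and $c=\frac12\min_nc_n>0$. As $e_n$ and $e_k$ are unit vectors, $\langle\Delta e,e_n\rangle=\langle\Delta e,-e_k\rangle=d^2/2$. Hence (7) and (8) give

$$\langle\Delta e,\Delta Lw\rangle\ge c\,(n^{-1/3}d)^2-C(n^{-1/3}d)\,\delta\ge-\frac{C^2}{4c}\,\delta^2.$$

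It follows that $\langle\Delta w,\Delta Lw\rangle\ge-C\delta^2$. By (9), we can now fix $n_0>m+1$ and then $K$ so large that

$$\langle\Delta x,\Delta Lx\rangle\ge\big(\tfrac12K^2\operatorname{Re}\lambda-C\big)\delta^2\ge\delta^2\qquad(n_0\le n<k).$$

Since $\|\Delta Lx\|\le C(K+1)\delta$, there is $\gamma>0$ such that

$$\langle\Delta x,\Delta Lx\rangle\ge\gamma\|\Delta Lx\|^2\qquad(n_0\le n<k).\tag{10}$$

**Step 4: the operator.** The points $x_n$ are distinct, because the numbers $|\xi_n|$ are. By (10) and Lemma 2.2, there is a $\gamma$-inverse strongly monotone $F:\mathbb R^4\to\mathbb R^4$ with $F(x_n)=(Lx)_n$ for all $n\ge n_0$. After shifting all indices by $n_0$, the sequence $\{x_n\}$ is a run of Algorithm 3.2. It satisfies (C2), since $\|x_n-x_{n-1}\|^2=O(n^{-4/3})$.

Finally, $\log n$ tends to infinity while its increments tend to zero. Every point $(0,w)$ with $|w|=1$ is therefore a cluster point of $\{x_n\}$. All these points lie in $\mathcal S$, because $F$ is continuous and $F(x_n)\to0$ by (7). Thus $\mathcal S\ne\emptyset$ and $\{x_n\}$ does not converge. □

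**Remark 3.8.** By taking $r$ large in (5), we can make $q$ arbitrarily close to $1/2$ and $\varepsilon$ arbitrarily small. Hence neither of the bounds $\theta\le1$ and $\sum_j\overline\alpha_j\le1/2$ in Remark 3.5 can be replaced by a larger constant valid for all $m$. We do not claim that they are optimal for each fixed $m$.

## 4. Conclusion

Under (C1′) and (C2), weak convergence of the multi-step inertial proximal point algorithm follows from one cancellation, one summation and Opial's argument. This proves the theorem of [1] under its own hypotheses whenever each parameter sequence keeps one sign. For arbitrary signs the printed theorem is false. It becomes true on adding the condition $\theta\le1$, and no larger constant works for all $m$.
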